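\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\LF}{\mathbb{L}^2_{\mathbb{F}}}
\newcommand{\LO}{\mathbb{L}^2_{\mathbb{F}^0}}
\newcommand{\Ubr}{\mathbb{U}^{\rm br}}
\newcommand{\Ubu}{\mathbb{U}^{\rm bu}}
\newcommand{\pbu}{p^{\rm bu}}

\begin{document}

\title{Dynamic Data Pricing with Complementarities:\\ Noise-Independent Equilibrium Selection without a Potential}
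\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a data market with a buyer, a broker and a continuum of sellers whose datasets are complements, so that one posted price may support several mean field equilibria. Quality is scalar, effort has quadratic cost, the complementarity is smooth with bounded marginal value, and a positive alignment penalty dominates the mean reversion of quality. The horizon is arbitrary and no potential is assumed. The broker can make the equilibrium unique by a random perturbation of his price that is arbitrarily small in mean square. We prove that he cannot choose the result: except at countably many price levels, all vanishing perturbations that restore uniqueness select the same equilibrium. After averaging over the price level, the selected equilibrium is Lipschitz in the price for an $L^r$ norm with $r<\infty$. The proof rests on a reverse H\"older inequality between the linearized equilibrium system and its adjoint, which takes the place of the symmetry of potential games. As a consequence, the best profit that the broker can guarantee equals his value against the selected equilibrium, and the three-tier game has approximate Stackelberg equilibria in which the sellers' response is unique.
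\end{abstract}

\section{Introduction}

A dataset gains value when it can be combined with other good datasets. The return on cleaning and updating data therefore rises with the quality that the rest of the market supplies. \cite{BYW25} propose a mean field Stackelberg model of such a market. A buyer posts a price to a broker, the broker posts a price to many sellers, and the sellers adjust their quality. Prices are adapted to a common noise and reach the sellers only through their objectives. The authors point to composability and to the sellers' incentive to stay near the market average. They represent both by mean reversion in the dynamics, which keeps the sellers' game linear-quadratic and its equilibrium unique.

When these forces enter the payoffs, uniqueness can fail. The same price may support high quality and low quality, and the broker's problem is no longer defined. A usual convention lets the leader pick the equilibrium (\cite{EMP19}, \cite{Dj23}), while \cite{GHZ22} consider the worst one. The information structure of \cite{BYW25} suggests a different question. A broker who can index his price on a public noise is free to design random shocks. Which equilibria can he enforce in this way at negligible cost?

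Selection by noise has a long history in economics. \cite{FP00} and \cite{BFP01} show that payoff shocks remove multiplicity in dynamic coordination games with two actions. In static games, the outcome generally depends on the perturbation. \cite{WY07} show that, under a richness condition, any rationalizable action can be selected. Equilibria that withstand all rare perturbations need not exist (\cite{KM97}), and selection can depend on the noise even under strategic complementarity (\cite{FMP03}). Potential maximizers, on the other hand, are robust (\cite{U01}).

For mean field games (MFGs), uniqueness has been restored by common noise in linear-quadratic models (\cite{F18}), in finite state models (\cite{BCCD21}), and with an infinite-dimensional noise (\cite{DO24}). The vanishing noise limit is identified by \cite{DF20} for a scalar linear-quadratic game and by \cite{CD22} for finite state potential games. \cite{G25} treats a class whose equilibrium condition reduces to finitely many parameters. Under complementarity, \cite{DFFN21} and \cite{Di22} construct a least and a greatest equilibrium. Closest to our subject is the preprint \cite{Sel26}, which gives a selection principle for games that have both complementarity and a potential. We know of no earlier noise-independent selection theorem for MFGs having neither a potential nor a finite-dimensional reduction.

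Here we keep the dynamics and the information structure of \cite{BYW25}. To the sellers' payoff we add an alignment penalty and a composability term that may depend on the whole distribution of quality. Our contributions, all under Assumption (A) below, are as follows. First, we construct a canonical equilibrium $\cS(p)$ for every adapted price $p$ and prove that
\[
\int_0^1\|\cS(p'+\theta)-\cS(p+\theta)\|_1\,d\theta\le C\|p'-p\|_r\qquad\text{for some }r<\infty .
\]
For $r=\infty$, such a bound follows from monotonicity alone. Small bounded perturbations, however, need not remove multiplicity; noise does so through rare large shocks. A finite exponent controls those shocks. It implies that, outside countably many levels $\theta$, every vanishing perturbation of the price or of the common volatility that restores uniqueness selects $\cS(p+\theta)$. Second, we show that such perturbations always exist, and we deduce the exact profit that the broker can guarantee. This guarantee can lie strictly above that of deterministic prices, and it can lie strictly below the optimistic value. All results concern the limiting game; we do not treat finitely many sellers.

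The main new tool is Proposition~\ref{prop:rec}. In a potential game, the effect on total supply of a subsidy paid on an event equals the effect of a uniform subsidy on the supply in that event. We show that the two effects remain comparable without a potential, with constants that do not depend on the noise.

Section~\ref{sec:model} sets up the market. Section~\ref{sec:followers} proves the selection theorem, Section~\ref{sec:leaders} solves the problems of the broker and the buyer, and Section~\ref{sec:example} gives an example. The uniqueness lemma is proved in Appendix~\ref{sec:app}.

\section{The Model and Problem Formulation}\label{sec:model}

Fix $T>0$. Let $(\Omega^0\times\Omega^1,\mathbb P^0\otimes\mathbb P^1)$ be the product of two Wiener spaces, whose coordinates are the common noise $W^0$ and the noise $W$ of a representative seller. Let $\mathbb F^0$ and $\mathbb F$ be the augmented filtrations of $W^0$ and of $(W^0,W)$, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$. We write $\Pi$ for integration over $\Omega^1$. It commutes with $\E_t$, and $\Pi Z=\E[Z|\mathcal F^0_t]$ for $\mathcal F_t$-measurable $Z$. For a process $x$, let $\|x\|_s=(\E\int_0^T|x_t|^sdt)^{1/s}$. The spaces of square-integrable progressive processes are $\LF$ and $\LO$. A \emph{price} is an element of $\LO$. Convergence of processes is in $\|\cdot\|_2$ unless stated otherwise.

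Let $\mu$ be an $\mathbb F^0$-adapted flow of quality distributions, with mean $m\in\LO$. A seller who exerts effort $\tau\in\LF$ has quality
\begin{equation}\label{eq:dyn}
dQ_t=[\alpha(m_t-Q_t)+\tau_t]\,dt+\sigma\,dW_t+\sigma_0\,dW^0_t,\qquad Q_0=q_0 .
\end{equation}
Given the broker's price $p$, she maximizes
\begin{equation}\label{eq:JF}
J^F(p,\mu;\tau)=\E\int_0^T\Big(p_tQ_t-\frac b2Q_t^2-\frac12\tau_t^2-\underbrace{\frac\gamma2(Q_t-m_t)^2}_{\text{alignment}}+\underbrace{\int_0^{Q_t}g(x,\mu_t)\,dx}_{\text{composability}}\Big)dt .
\end{equation}
Here $\alpha,b,\sigma,\sigma_0\ge0$. When $\sigma_0=0$, the process $W^0$ is only a public randomization device. The case $\gamma=0$, $g=0$ is the model of \cite{BYW25}, after a rescaling of effort, price and payoff. We assume the following throughout.

\medskip\noindent\textbf{Assumption (A).} The function $g:\mathbb R\times\mathcal P_2(\mathbb R)\to\mathbb R$ has a derivative $\partial_xg(x,\mu)$ and a Lions derivative $\partial_\mu g(x,\mu,x')$, both Lipschitz. For some $L,M>0$,
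\[
|g|\le M,\qquad -L\le\partial_xg\le0\le\partial_\mu g\le L,\qquad \gamma>\alpha\sqrt{b+L}.
\]

If $\alpha=0$, any $\gamma>0$ is allowed, whatever the size of $L$, $M$ and $T$. The usual potential structure requires $\alpha=0$ and symmetry of $\partial_\mu g$ in $(x,x')$. We require neither. For instance, $g(x,\mu)=\tanh(2\int x'\mu(dx')-x)$ is covered.

\begin{definition}[Mean field equilibrium]
A process $Q$ is an equilibrium for the price $p$ if it is the optimal state of \eqref{eq:dyn}--\eqref{eq:JF} for the flow $\mu_t=\mathcal L(Q_t|\mathcal F^0_t)$. We write $\cE(p)$ for the set of equilibria, and $\cU$ for the set of prices that have exactly one.
\end{definition}

The broker and the buyer choose $p\in\Ubr$ and $\pbu\in\Ubu$, where $\Ubr$ and $\Ubu$ are nonempty bounded open subsets of $\LO$. Following \cite{BYW25}, their profits are
\begin{align*}
J^S(\pbu,p,Q)&=\E\int_0^T\Big(\nu\pbu_tQ_t-p_tQ_t-\kappa Q_t^2-\tfrac12p_t^2\Big)dt,\\
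J^L(\pbu,Q)&=\E\int_0^T\Big(\lambda Q_t-\rho Q_t^2-\nu\pbu_tQ_t-\tfrac12(\pbu_t)^2\Big)dt,
\end{align*}
with nonnegative coefficients. We use only that these functionals are continuous, and bounded on bounded sets. The best profit that the broker can guarantee is
\[
\mathcal V(\pbu)=\sup_{p\in\Ubr}\ \inf_{Q\in\cE(p)}J^S(\pbu,p,Q).
\]

\begin{definition}[Robust $(\epsilon_2,\epsilon_3)$-Stackelberg equilibrium]\label{def:robust}
Such an equilibrium consists of a price $p^{{\rm bu},*}\in\Ubu$ and a rule $\pi:\Ubu\to\Ubr$ such that, for every $\pbu\in\Ubu$:
\begin{itemize}
\item[\rm(i)] the price $\pi(\pbu)$ has exactly one equilibrium, denoted by $Q^\pi(\pbu)$;
\item[\rm(ii)] $J^S(\pbu,\pi(\pbu),Q^\pi(\pbu))+\epsilon_2\ge\mathcal V(\pbu)$;
\item[\rm(iii)] $J^L(p^{{\rm bu},*},Q^\pi(p^{{\rm bu},*}))+\epsilon_3\ge J^L(\pbu,Q^\pi(\pbu))$.
\end{itemize}
\end{definition}

\section{Mean Field Game Problem for Followers}\label{sec:followers}

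Below, $C$ denotes positive constants that depend only on $(\alpha,b,\gamma,L,M,T)$, and $x\asymp x'$ means $x'/C\le x\le Cx'$. The letter $\theta$ stands for a real constant added to a price. Our main result is the following.

\begin{theorem}[Noise-independent selection]\label{thm:main}
Under Assumption {\rm(A)}, there are an exponent $r\in(1,\infty)$, depending only on the same parameters as $C$, and a unique map $p\mapsto\cS(p)\in\cE(p)$ on $\LO$ with the following properties.
\begin{itemize}
\item[\rm(i)] The map $\cS$ preserves order, $\theta\mapsto\cS(p+\theta)$ is right-continuous, and for all prices $p,p'$,
\begin{equation}\label{eq:main}
\int_0^1\|\cS(p'+\theta)-\cS(p+\theta)\|_1\,d\theta\le C\,\varpi(p'-p),\qquad \varpi(e):=\min\big\{\|e\|_r,\ \|e\|_1+\|e\|_1^{1/r}\big\}.
\end{equation}
\item[\rm(ii)] Put $\cS(p-)=\lim_{\theta\uparrow0}\cS(p+\theta)$. If $p_k\to p$, then
\[
\|(\cS(p_k)-\cS(p))^+\|_1+\|(\cS(p-)-\cS(p_k))^+\|_1\to0 .
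\]
Call $p$ \emph{regular} if $\cS(p-)=\cS(p)$. The map $\cS$ is continuous at regular prices. For every $p$, the price $p+\theta$ is regular for all but countably many $\theta$.
\item[\rm(iii)] The set $\cU$ is a dense $G_\delta$ in $\LO$. For every $p$, there are $p_k\in\cU$ with $p_k\to p$ and $\cS(p_k)\to\cS(p)$.
\item[\rm(iv)] Let $p$ be regular, $p_k\to p$ and $\sigma_{0,k}\to\sigma_0$. If the game with price $p_k$ and common volatility $\sigma_{0,k}$ has exactly one equilibrium $Q^k$, then $Q^k\to\cS(p)$.
\item[\rm(v)] If $\sigma_0=0$ and $p$ is deterministic, then $\cS(p)$ does not depend on $W^0$.
\end{itemize}
\end{theorem}

The proof is given in Subsection~\ref{sec:proof}, after three preparatory subsections.

\subsection{Mean field equilibria and comparison}

For a random variable $Z$, let $\sg(Z)=g(Z,\mu)$, where $\mu(\omega^0)$ is the law of $Z(\omega^0,\cdot)$. Then $|\sg(Z)-\sg(Z')|\le L|Z-Z'|+L\Pi|Z-Z'|$. Fix $\gamma_0>0$ with $\gamma-\gamma_0\ge\alpha\sqrt{b+L+\gamma_0}$. By (A), the map
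\[
F(Z)=\sg(Z)+LZ+\gamma_0\Pi Z
\]
preserves order. For $t\in[0,T]$, $\xi\in L^2(\mathcal F_t)$ and a \emph{forcing} $q\in\LF$, consider on $[t,T]$ the system
\begin{equation}\label{eq:fbsde}
\begin{cases}
dQ_s=[\alpha(\Pi Q_s-Q_s)+Y_s]\,ds+\sigma\,dW_s+\sigma_0\,dW^0_s,\qquad Q_t=\xi,\\[0.4em]
\displaystyle Y_s=\E_s\int_s^T\big(f_u-c_1(Q_u-\Pi Q_u)-c_2\Pi Q_u-\alpha Y_u\big)du,
\end{cases}
\end{equation}
in either of the two equivalent forms
\begin{align}
c_1&=b+\gamma,&c_2&=b,&f&=q+\sg(Q),\label{eq:form0}\\
c_1&=b+\gamma+L,&c_2&=b+L+\gamma_0,&f&=q+F(Q).\label{eq:form1}
\end{align}
The nonlinearity is bounded in the first form and increasing in the second. For a fixed flow, $J^F$ is strictly concave in $\tau$ with gradient $Y-\tau$. Hence $\cE(p)$ consists of the states of the square-integrable solutions with data $(t,\xi,q)=(0,q_0,p)$.

For either pair $(c_1,c_2)$, let $k_1,k_2\ge0$ solve
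\[
\dot k_1=k_1^2+2\alpha k_1-c_1,\qquad \dot k_2=k_2^2+\alpha k_2-c_2,\qquad k_1(T)=k_2(T)=0 .
\]
Define the commuting self-adjoint operators
\begin{gather*}
K=k_1(I-\Pi)+k_2\Pi,\qquad \mathsf P=K+\alpha(I-\Pi),\qquad \widetilde{\mathsf P}=K+\alpha I,\\
\Phi_{s,u}=\exp\Big(-\int_s^u\mathsf P\Big),\qquad \Psi_{s,u}=\exp\Big(-\int_s^u\widetilde{\mathsf P}\Big).
\end{gather*}

\begin{lemma}\label{lem:linear}
For $s\le u$, the operators $\Phi_{s,u}$ and $\Psi_{s,u}$ are positive contractions of every Lebesgue space on $\Omega^0\times\Omega^1$. For a given $f\in\LF$, the unique solution of \eqref{eq:fbsde} is $Y=V-KQ$ with
\begin{equation}\label{eq:rep}
V_s=\E_s\int_s^T\Psi_{s,u}f_u\,du,\qquad Q_s=\Phi_{t,s}\xi+\int_t^s\Phi_{u,s}\big(V_u\,du+\sigma\,dW_u+\sigma_0\,dW_u^0\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $k_2\le\sqrt{c_2}$, so $c_1-c_2\ge\alpha k_2$ in both forms. The difference $k=k_1-k_2$ solves $\dot k=(k_1+k_2+2\alpha)k-(c_1-c_2-\alpha k_2)$ with $k(T)=0$, and is therefore nonnegative. So both operators have the form $aI+(a'-a)\Pi$ with $1/C\le a\le a'\le1$.

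By the Riccati equations, the substitution $V=Y+KQ$ turns \eqref{eq:fbsde} into the system in which $Q$ has drift $V-\mathsf PQ$, $V$ has drift $\widetilde{\mathsf P}V-f$, and $V_T=0$. This is \eqref{eq:rep}.
\end{proof}

From now on, a superscript $0$ on $K,\Phi,\Psi,V,\cG$ refers to \eqref{eq:form0}, and its absence to \eqref{eq:form1}. Here $\cG$ is the positive operator
\[
(\cG f)_s=\int_0^s\Phi_{u,s}\,\E_u\!\int_u^T\Psi_{u,u'}f_{u'}\,du'\,du .
\]
Its norm is at most $T^2$ for each $\|\cdot\|_s$, and its adjoint $\cG^*$ is obtained by exchanging $\Phi$ and $\Psi$. For $Q\in\cE(p)$ and $Q'\in\cE(p')$, Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:diff}
Q'-Q=\cG^0\big[p'-p+\sg(Q')-\sg(Q)\big].
\end{equation}
The next lemma adapts the monotone iteration of \cite{DFFN21} and \cite{Di22}.

\begin{lemma}\label{lem:extremal}
\begin{itemize}
\item[\rm(i)] For all data $(t,\xi,q)$, system \eqref{eq:fbsde} has a greatest solution $(\overline Q,\overline Y)$ and a least solution $(\underline Q,\underline Y)$. Any solution $(Q',Y')$ with data $(t,\xi,q')$ and $q'\le q$ satisfies $Q'\le\overline Q$ and $Y'_t\le\overline Y_t$. The symmetric statement holds for $q'\ge q$.
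\item[\rm(ii)] If $p_k\to p$, the extremal equilibria satisfy $(\overline Q(p_k)-\overline Q(p))^+\to0$ and $(\underline Q(p)-\underline Q(p_k))^+\to0$.
\item[\rm(iii)] If $p_k\to p$ and $Q^k\in\cE(p_k)$ converges in $\|\cdot\|_1$, then it converges in $\|\cdot\|_2$ to an element of $\cE(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal T(Z)$ be the state in \eqref{eq:rep} for the constants \eqref{eq:form1} and $f=q+F(Z)$. The map $\mathcal T$ preserves order, it is Lipschitz in $(Z,q)$, and its fixed points are the solutions. Let $Z^\pm$ be the states for the constants \eqref{eq:form0} and $f=q\pm M$. Rewriting them with the constants \eqref{eq:form1} shows that $Z^-\le\mathcal TZ^-\le\mathcal TZ^+\le Z^+$. Thus $\mathcal T^nZ^+$ decreases to a solution $\overline Q$.

If $q'\le q$, then $Q'\le Z^+$ by \eqref{eq:form0} and $Q'\le\mathcal TQ'$ by \eqref{eq:form1}. Hence $Q'\le\overline Q$. It follows that $V'\le\overline V$, and so $Y'_t\le\overline Y_t$. The least solution is treated symmetrically. This proves (i).

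For (ii), note that $\overline Q(p)$ is a decreasing limit of continuous functions of $p$, and $\underline Q(p)$ is an increasing one. For (iii), the boundedness of $\sg$ and \eqref{eq:diff} make $(Q^k)$ Cauchy in $\|\cdot\|_2$, and the fixed point equation passes to the limit.
\end{proof}

\subsection{Prices with a unique equilibrium}

The broker can set aside a small part of the common noise and add it to his price. The following lemma, proved in Appendix~\ref{sec:app}, shows that this removes multiplicity.

\begin{lemma}\label{lem:unique}
For every $\varepsilon>0$, there are a finite union of intervals $\cI\subset[0,T]$ of length at most $\varepsilon$, a multiple $\zeta$ of $\int_0^\cdot1_{\cI}\,dW^0$ with $\|\zeta\|_2\le2T\varepsilon$, and a constant $C_\varepsilon$ with the following property. Let $\mathbb L'$ be the space of prices adapted to $W'=\int_0^\cdot1_{\cI^c}\,dW^0$. For every $q\in\mathbb L'$, the price $q+\zeta$ has a unique equilibrium $Q[q]$, and
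\begin{equation}\label{eq:lipeps}
\|Q[q+e]-Q[q]\|_\infty\le C_\varepsilon\|e\|_\infty\qquad\text{for all bounded }e\in\mathbb L'.
\end{equation}
\end{lemma}

Take $\varepsilon=1/k$, let $E_k$ be the conditional expectation given $(W',W)$, and put $\cR_kp=E_kp+\zeta$. Since $W'$ and $\zeta$ are independent and together generate $\mathbb F^0$, we have $E_kp\in\mathbb L'$. If $\phi$ is a bounded continuous function of finitely many coordinates, then $\phi(W',W)\to\phi(W^0,W)$ in $L^2$ as $k\to\infty$. So $E_k$ tends strongly to the identity. Therefore
\begin{equation}\label{eq:R}
\cR_kp\to p,\qquad \cR_k(p+\theta)=\cR_kp+\theta\in\cU\quad\text{for all }\theta\in\mathbb R .
\end{equation}
The constant $C_\varepsilon$ may blow up as $\varepsilon\to0$. Selection requires an estimate that does not.

\subsection{A reciprocity inequality}

Fix $Q\in\LF$ with conditional laws $\mu_t$. The derivative of $F$ along $Q$ is
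\[
(F'x)_t=\big(L+\partial_xg(Q_t,\mu_t)\big)x_t+\int_{\Omega^1}\big(\gamma_0+\partial_\mu g(Q_t,\mu_t,Q_t(\omega^0,\omega'))\big)\,x_t(\omega^0,\omega')\,\mathbb P^1(d\omega').
\]
Its adjoint $F'^*$ is obtained by transposing the kernel, so that $\Pi(x'F'x)=\Pi(xF'^*x')$. By (A),
\begin{equation}\label{eq:Fbounds}
\gamma_0\Pi x\le F'x\le Lx+(\gamma_0+L)\Pi x\qquad\text{for }x\ge0,
\end{equation}
and the same bounds hold for $F'^*$. The linear response of quality to the price is the positive operator $\chi=\sum_{n\ge0}(\cG F')^n\cG$.

\begin{proposition}[Reciprocity]\label{prop:rec}
There is $r\in(1,\infty)$, depending only on the same parameters as $C$, with the following property. If $j=\chi1$ is bounded, then every bounded price $e\ge0$ satisfies
\begin{equation}\label{eq:rec}
\E\int_0^T(\chi e)_t\,dt\le C\Big(\E\int_0^T(1+j_t)\,dt\Big)^{1-1/r}\Big(\E\int_0^Te_t^r\,(1+j_t)\,dt\Big)^{1/r}.
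\end{equation}
Neither $C$ nor $r$ depends on the bound for $j$.
\end{proposition}

\begin{proof}
Let $j^*=\sum_{n\ge0}(\cG^*F'^*)^n\cG^*1$. By Tonelli's theorem, $\E\int\chi e=\E\int e\,\Pi j^*$ and $\|j^*\|_1=\|j\|_1<\infty$. We shall find $\eta>0$ such that
\begin{equation}\label{eq:RH}
\E\int_0^T(1+\Pi j_t^*)^{1+\eta}(1+\Pi j_t)^{-\eta}\,dt\le C\,\E\int_0^T(1+\Pi j_t)\,dt .
\end{equation}
H\"older's inequality then gives \eqref{eq:rec} with $r=1+1/\eta$. In a potential game $j^*=j$, and \eqref{eq:RH} is trivial.

Put $f=1+F'j$ and $f^*=1+F'^*j^*$, so that $j=\cG f$ and $j^*=\cG^*f^*$. Define
\begin{align*}
v_t&=\E_t\int_t^T\Psi_{t,u}f_u\,du,& A_t&=\E_t\int_t^T(1+\Pi j_u)\,du,\\
v^*_t&=\E_t\int_t^T\Phi_{t,u}f^*_u\,du,& A^*_t&=\E_t\int_t^T(1+\Pi j^*_u)\,du .
\end{align*}
The processes $A$ and $A^*$ are $\mathbb F^0$-adapted. Writing $\mathsf dU$ for the drift of an It\^o process $U$, we have $j_0=j_0^*=0$ and
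\begin{equation}\label{eq:jacobi}
\frac{dj}{dt}=v-\mathsf Pj,\qquad \mathsf dv=\widetilde{\mathsf P}v-f,\qquad \frac{dj^*}{dt}=v^*-\widetilde{\mathsf P}j^*,\qquad \mathsf dv^*=\mathsf Pv^*-f^* .
\end{equation}

\emph{Step 1: all sellers respond by comparable amounts.} We claim that
\begin{equation}\label{eq:harnack}
f\asymp1+\Pi j,\quad j\le C\Pi j,\quad v\asymp A;\qquad f^*\asymp1+\Pi j^*,\quad j^*\le C\Pi j^*,\quad v^*\asymp A^* .
\end{equation}
Write $\cG=G_1(I-\Pi)+G_2\Pi$ and $\cG^0=G^0_1(I-\Pi)+G^0_2\Pi$. The four operators $G_i,G_i^0$ are defined like $\cG$, with scalar weights in $[1/C,1]$. Hence they are comparable on nonnegative processes.

The function $\tilde k=\alpha+k_1$ solves $\dot{\tilde k}=\tilde k^2-\alpha^2-c_1$, so that $\tilde k(u)\ge c_1\int_u^T\exp(-\int_u^s\tilde k)\,ds$. This gives $G_11\le1/c_1$. Since $G_1$ is positive and symmetric, $LG_1$ has norm at most $L/c_1<1$ for $\|\cdot\|_1$. Moreover, $x=G_1^0f$ is the state of the scalar system
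\[
\dot x=-\alpha x+Y,\qquad \mathsf dY=\alpha Y+(b+\gamma)x-f,\qquad x_0=Y_T=0,
\]
and $G_1$ is the same operator with $b+\gamma+L$ in place of $b+\gamma$. Thus $G_1^0=G_1+LG_1G_1^0$, that is, $\sum_{n\ge0}(LG_1)^n=I+LG_1^0$.

Put $\bar f=1+\Pi j$. We have $j\le G_1f+\Pi j$, so \eqref{eq:Fbounds} gives $\bar f/C\le f\le LG_1f+C\bar f$. Iterating the upper bound,
\[
f\le C(\bar f+LG_1^0\bar f)\le C(\bar f+G_2\Pi f)=C(\bar f+\Pi j)\le C\bar f .
\]
The bounds on $j$ and $v$ follow from $f\asymp\bar f$. The operator $\cG^*$ has the same component $G_1$, so the starred bounds are proved in the same way.

\emph{Step 2: a Wronskian identity.} By \eqref{eq:jacobi}, the process $\Pi(j^*v-jv^*)$ has drift $\Pi(jf^*-j^*f)=\Pi j-\Pi j^*$, and it vanishes at $T$. It is of class (D), because $j$ and $v$ are bounded, $v^*\le CA^*$ and $j^*\le C\int_0^TA_s^*\,ds$. Hence it equals $A^*-A$:
\begin{equation}\label{eq:wronskian}
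A+\Pi(j^*v)=A^*+\Pi(jv^*).
\end{equation}
On $[0,T)$, where $A,A^*\ge T-t>0$, define
\[
y=\frac A{A^*},\qquad \beta=\frac v{A^*},\qquad w=\frac{v^*}{A^*},\qquad \hat w=\frac w{\Pi w},\qquad u=\frac{j^*}{1+\Pi j^*},\qquad \vartheta=\frac{1+\Pi j^*}{A^*}.
\]
By \eqref{eq:harnack} and \eqref{eq:wronskian},
\begin{equation}\label{eq:sizes}
w\asymp\hat w\asymp1,\qquad 0\le u\le C,\qquad \Pi u\le1,\qquad \beta\asymp y\asymp\frac{1+\Pi j}{1+\Pi j^*},\qquad y_0=1 .
\end{equation}
So \eqref{eq:RH} asks for a negative moment of $y$.

\emph{Step 3: calculus relative to $A^*$.} If $dU=\mathsf dU\,dt+z^UdW^0+\tilde z^UdW$, put
\[
[U]=(z^U)^2+(\tilde z^U)^2,\qquad \sD U=\mathsf dU+z^Uz^{A^*}/A^* .
\]
The operator $\sD$ obeys the same It\^o rule as $\mathsf d$, and
\begin{equation}\label{eq:numeraire}
\mathsf d(A^*U)=A^*(\sD U-\vartheta U).
\end{equation}
For the processes used below, $\sD\Pi U=\Pi\sD U$ and $z^{\Pi U}=\Pi z^U$, so that $[\Pi U]\le\Pi[U]$. To justify this, stop at the earlier of $T-1/n$ and the first time that $A^*+\Pi j^*\ge n$. These are $\mathbb F^0$-stopping times increasing to $T$. By \eqref{eq:harnack}, the stopped processes are bounded, with integrable drifts and square-integrable volatilities, so the stochastic Fubini theorem applies. The same localization justifies the computation in Step 2.

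Set $\varrho=\Pi v^*/(1+\Pi j^*)$ and
\[
D_0=1+\vartheta,\qquad D_1=\Pi[w],\qquad D_2=\varrho\,\Pi\big((\hat w-u)^2\big),\qquad D_3=\frac{[y]+\Pi[\beta]}{y^2}.
\]
By \eqref{eq:sizes}, $(1+\Pi j)/A^*\asymp\vartheta y$. Together with \eqref{eq:jacobi}, \eqref{eq:harnack} and \eqref{eq:numeraire}, this gives
\begin{equation}\label{eq:drifts}
|\sD w|\le CD_0,\qquad |\sD y|+|\sD\beta|\le CD_0\,y,\qquad |\dot u-\varrho(\hat w-u)|\le C .
\end{equation}
It\^o's rule then yields $\Pi[\hat w]\le CD_1$ and $\Pi|\sD\hat w|\le C(D_0+D_1)$.

Dividing \eqref{eq:wronskian} by $A^*$ gives $y+\Pi(j^*\beta)=1+\Pi(jw)$. Since $j$ and $j^*$ have finite variation, we obtain $z^y+\Pi(j^*z^\beta)=\Pi(jz^w)$. Divide by $1+\Pi j^*$ and use \eqref{eq:harnack} and \eqref{eq:sizes}:
\begin{equation}\label{eq:constraint}
\big|z^y+\Pi\big(u\,(z^\beta-z^y)\big)\big|\le Cy\sqrt{D_1}.
\end{equation}

\emph{Step 4: a bounded process whose drift dominates $D_1+D_3$.} The bounded processes $\Gamma_1=\Pi(w^2)$ and $\Gamma_2=-\Pi((\hat w-u)^2)$ satisfy, by \eqref{eq:drifts},
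\begin{equation}\label{eq:G12}
\sD\Gamma_1\ge D_1-CD_0,\qquad \sD\Gamma_2\ge2D_2-C(D_0+D_1),\qquad [\Gamma_1]+[\Gamma_2]\le CD_1 .
\end{equation}
We would like to use \eqref{eq:constraint} through the average $y+\Pi(u(\beta-y))$. However, the drift of $u$ is linear in $\hat w-u$, whereas $D_2$ is quadratic. We therefore replace $u$, for $\delta\in(0,1]$, by
\[
\tilde u=u+\delta\tanh x,\qquad x=(\hat w-u)/\delta .
\]
Then $|\tilde u-u|\le\delta$, $[\tilde u]\le[\hat w]$, and
\[
\sD\tilde u=\tanh^2(x)\,\dot u+\tanh'(x)\,\sD\hat w+\frac{\tanh''(x)}{2\delta}[\hat w].
\]
Since $\tanh^2x\le|x|$, we get $\Pi|\sD\tilde u|\le C\delta^{-1}(D_0+D_1+D_2)$.

Let $\Sigma=y+\Pi(\tilde u(\beta-y))$. It differs by at most $C\delta y$ from the convex combination $(1-\Pi u)y+\Pi(u\beta)$. So $\Sigma\asymp y$ uniformly for small $\delta$. By \eqref{eq:drifts}, \eqref{eq:constraint} and the product rule, with $C$ independent of $\delta$,
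\[
[\Sigma]\le Cy^2(D_1+\delta^2D_3),\qquad |\sD\Sigma|\le Cy\Big(\delta^{-1}(D_0+D_1+D_2)+\sqrt{D_1D_3}\Big).
\]
The process $\Gamma_3=2\log\Sigma-\log y-\Pi\log\beta$ is bounded, $[\Gamma_3]\le C(D_1+D_3)$, and
\begin{align*}
\sD\Gamma_3&\ge\frac{2\sD\Sigma}{\Sigma}-\frac{[\Sigma]}{\Sigma^2}+\frac{[y]}{2y^2}+\Pi\frac{[\beta]}{2\beta^2}-CD_0\\
&\ge\Big(\frac1C-C\delta^2\Big)D_3-C\sqrt{D_1D_3}-\frac C\delta(D_0+D_1+D_2).
\end{align*}
Fix $\delta$ small, depending only on these constants. Young's inequality gives
\begin{equation}\label{eq:G3}
\sD\Gamma_3\ge D_3/C-C(D_0+D_1+D_2).
\end{equation}
Choose $a_3$, then $a_2$, then $a_1$ large enough. By \eqref{eq:G12} and \eqref{eq:G3}, the process $\Gamma=\sum_ia_i\Gamma_i$ satisfies
\[
|\Gamma|\le C,\qquad \sD\Gamma\ge D_1+D_3-CD_0,\qquad [\Gamma]\le C(D_1+D_3).
\]

\emph{Step 5: conclusion.} The process $H=-\log y-\Gamma$ has $\sD H\le-\frac12(D_1+D_3)+CD_0$ and $[H]\le C(D_1+D_3)$. For $\eta>0$ small enough, depending only on these constants,
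\[
\sD\exp(\eta H)=\eta\exp(\eta H)\Big(\sD H+\frac\eta2[H]\Big)\le\frac{1+\vartheta}2\exp(\eta H).
\]
By \eqref{eq:numeraire}, the nonnegative process $A^*_t\exp(\eta H_t-t/2)$ has drift at most $-\frac12(1+\Pi j^*_t)\exp(\eta H_t-t/2)$. Also $\exp(\eta H)\asymp y^{-\eta}$ and $y_0=1$. Localization and monotone convergence give
\[
\E\int_0^T(1+\Pi j^*_t)\,y_t^{-\eta}\,dt\le CA^*_0=CA_0 .
\]
By \eqref{eq:sizes}, this is \eqref{eq:RH}.
\end{proof}

Bounded test functions whose drift dominates a quadratic variation are familiar from systems of quadratic BSDEs (\cite{XZ18}). Step 5 follows the classical passage from such bounds to a reverse H\"older inequality (\cite{K94}). The specific ingredients here are the constraint \eqref{eq:constraint} and the correction $\tilde u$.

\subsection{The selected equilibrium}\label{sec:proof}

\begin{lemma}\label{lem:average}
In the setting of Lemma~\ref{lem:unique}, with $C$ independent of $\varepsilon$,
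\[
\int_0^1\|Q[q'+\theta]-Q[q+\theta]\|_1\,d\theta\le C\,\varpi(q'-q)\qquad\text{for all }q,q'\in\mathbb L'.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: differentiability.} Take $F'$ and $\chi$ along $Q[q]$, and let $e\in\mathbb L'$ be bounded. By \eqref{eq:lipeps}, the quotient $\Delta_s=(Q[q+se]-Q[q])/s$ is bounded uniformly in $s$. Since the derivatives of $g$ are Lipschitz,
\begin{equation}\label{eq:quot}
\Delta_s=\cG[e+o_s+F'\Delta_s],\qquad \|o_s\|_\infty\to0\ \text{ as }s\to0 .
\end{equation}
For $e=1$ and small $s>0$, we have $\Delta_s\ge0$ and $\Delta_s\ge\cG[\frac12+F'\Delta_s]$. Iteration gives $j=\chi1\le2\Delta_s$, so $j$ is bounded.

Now iterate \eqref{eq:quot} for general $e$. The remainder $(\cG F')^{n+1}\Delta_s$ is dominated by a fixed multiple of $(\cG F')^n\cG1$, which tends to zero because the series for $j$ converges. Hence $\Delta_s=\chi(e+o_s)\to\chi e$ uniformly.

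\emph{Step 2: bounded increments.} Let $e\ge0$ be bounded. The functions
\[
n(s,\theta)=\E\int_0^TQ_t[q+se+\theta]\,dt,\qquad n_e(s,\theta)=\E\int_0^Te_t^r\,Q_t[q+se+\theta]\,dt
\]
are Lipschitz. By Step 1 and Proposition~\ref{prop:rec},
\[
\partial_sn\le C\,(T+\partial_\theta n)^{1-1/r}\big(\|e\|_r^r+\partial_\theta n_e\big)^{1/r}.
\]
By \eqref{eq:diff}, we have the pathwise bound $0\le Q[q+se+1]-Q[q+se]\le T^2(1+2M)$. Hence $\int_0^1\partial_\theta n\,d\theta\le C$ and $\int_0^1\partial_\theta n_e\,d\theta\le C\|e\|_r^r$. Integrate over $(s,\theta)\in[0,1]^2$ and use H\"older's inequality and monotonicity:
\begin{equation}\label{eq:bounded}
\int_0^1\|Q[q+e+\theta]-Q[q+\theta]\|_1\,d\theta\le C\|e\|_r .
\end{equation}

\emph{Step 3: general increments.} By monotonicity, we may replace $(q,q')$ by $(q\wedge q',q\vee q')$, so that $e=q'-q\ge0$. Put $\ell=\cG^0e\in\mathbb L'$ and $e'=\min\{2M,L\ell\}$. If $Q=Q[q'+\theta]$, then $Q-\ell$ solves \eqref{eq:fbsde} with forcing
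\[
q+\theta+\zeta+\sg(Q)-\sg(Q-\ell)\le q+\theta+\zeta+e'.
\]
By Lemma~\ref{lem:extremal}(i), $Q[q+\theta]\le Q\le\ell+Q[q+e'+\theta]$. Apply \eqref{eq:bounded} to $e'$, and note that $\|\ell\|_1+\|e'\|_r\le C\varpi(e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $p\in\cU$, write $Q(p)$ for the unique equilibrium. Since $E_k$ contracts every norm $\|\cdot\|_s$, Lemma~\ref{lem:average} gives
\begin{equation}\label{eq:k}
\int_0^1\|Q(\cR_kp'+\theta)-Q(\cR_kp+\theta)\|_1\,d\theta\le C\varpi(p'-p).
\end{equation}
Let $k\to\infty$. By \eqref{eq:R}, Lemma~\ref{lem:extremal}(ii) and Fatou's lemma, \emph{all} prices $p,p'$ satisfy
\begin{equation}\label{eq:cross}
\int_0^1\big\|\big(\underline Q(p'+\theta)-\overline Q(p+\theta)\big)^+\big\|_1\,d\theta\le C\varpi(p'-p).
\end{equation}
The same holds on any unit interval of levels. This inequality no longer refers to a particular noise.

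(i) Apply \eqref{eq:cross} to $\cR_kp$ and $\cR_lp$, in both orders. It shows that the maps $\theta\mapsto Q(\cR_kp+\theta)$ form a Cauchy sequence in $L^1_{\rm loc}(\mathbb R;L^1)$. Along a subsequence they converge for almost every $\theta$. On that set the limit is nondecreasing in $\theta$, and it belongs to $\cE(p+\theta)$ by Lemma~\ref{lem:extremal}(iii). Define $\cS(p)$ as its limit when $\theta\downarrow0$ within that set. The same lemma gives $\cS(p)\in\cE(p)$.

By \eqref{eq:R}, $\theta\mapsto\cS(p+\theta)$ is the right-continuous version of the limit. Its jumps are those of the nondecreasing real function $\theta\mapsto\E\int_0^T\cS_t(p+\theta)\,dt$, so they are countable. The maps $\cR_k$ preserve order, and hence so does $\cS$. Finally, \eqref{eq:k} passes to the limit and gives \eqref{eq:main}.

(ii) For $0<\theta<\eta\le1$, we have $\cS(p_k)-\cS(p+\eta)\le\cS(p_k+\theta)-\cS(p+\theta)$. Averaging in $\theta$ gives
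\[
\|(\cS(p_k)-\cS(p+\eta))^+\|_1\le C\varpi(p_k-p)/\eta .
\]
Let $k\to\infty$ and then $\eta\downarrow0$. The lower bound is symmetric. At a regular price we obtain convergence in $\|\cdot\|_1$, and hence in $\|\cdot\|_2$ by Lemma~\ref{lem:extremal}(iii). Countability was shown in (i).

(iii) By Lemma~\ref{lem:extremal}(ii), the function $p\mapsto\|\overline Q(p)-\underline Q(p)\|_1$ is upper semicontinuous. Its zero set $\cU$ is therefore a $G_\delta$, and it is dense by \eqref{eq:R}. Choose $\theta_k\downarrow0$ with $p+\theta_k$ regular. By density and (ii), there are $p_k\in\cU$ with $\|p_k-p-\theta_k\|_2+\|\cS(p_k)-\cS(p+\theta_k)\|_2\le1/k$. Right continuity gives $\cS(p_k)\to\cS(p)$.

(iv) Put $N^k=(\sigma_{0,k}-\sigma_0)W^0$ and $e_k=(b+2L)|N^k|$. If $Q=\cS(p_k-e_k)$, then $Q+N^k$ solves \eqref{eq:fbsde} with volatility $\sigma_{0,k}$ and forcing
\[
p_k-e_k+bN^k+\sg(Q)-\sg(Q+N^k)\le p_k .
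\]
Lemma~\ref{lem:extremal}(i) in the $k$th game, together with the symmetric argument, gives
\[
\cS(p_k-e_k)\le Q^k-N^k\le\cS(p_k+e_k).
\]
Both bounds tend to $\cS(p)$ by (ii).

(v) Here $\cR_kp=p+\zeta$. The iteration in Lemma~\ref{lem:extremal} shows that $Q^k=Q(\cR_kp+\theta)$ is a function of $(\zeta,W)$. So $E_kQ^k$ is a function of $W$. If $p+\theta$ is regular, then $E_kQ^k\to\cS(p+\theta)$. Let $\theta\downarrow0$ along such levels.

It remains to prove uniqueness. Two maps with properties (i) and (ii) agree on the dense set $\cU$, and hence wherever both are continuous. For each $p$, this includes $p+\theta$ for all but countably many $\theta$. By right continuity, they agree at $p$.
\end{proof}

\section{Optimal Control Problem for Leaders}\label{sec:leaders}

\subsection{The guaranteed profit of the sub-leader}

\begin{theorem}[Value for the broker]\label{thm:broker}
Under Assumption {\rm(A)}, for every $\pbu\in\Ubu$,
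\[
\mathcal V(\pbu)=\sup_{p\in\Ubr}J^S(\pbu,p,\cS(p))=\sup_{p\in\Ubr\cap\,\cU}J^S(\pbu,p,\cS(p)).
\]
\end{theorem}

\begin{proof}
Since $\cS(p)\in\cE(p)$, the first quantity is at most the second. The second equals the third by Theorem~\ref{thm:main}(iii), because $\Ubr$ is open and $J^S$ is continuous. The third is at most the first, because $\cE(p)=\{\cS(p)\}$ on $\cU$.
\end{proof}

\subsection{The problem of the leader}

Consider the \emph{reduced game}, in which the sellers answer each price $p$ by $\cS(p)$. Its $(\epsilon_2,\epsilon_3)$-equilibria are the pairs $(p^{{\rm bu},*},\pi)$ for which $\pi(\pbu)$ is $\epsilon_2$-optimal for the broker at every $\pbu$, and $p^{{\rm bu},*}$ is $\epsilon_3$-optimal for the buyer given $\pi$.

\begin{theorem}[Robust three-tier equilibria]\label{thm:buyer}
Under Assumption {\rm(A)}, every robust $(\epsilon_2,\epsilon_3)$-Stackelberg equilibrium is an $(\epsilon_2,\epsilon_3)$-equilibrium of the reduced game. Conversely, let $(p^{{\rm bu},*},\pi)$ be an $(\epsilon_2,\epsilon_3)$-equilibrium of the reduced game and let $\epsilon>0$. There is a rule $\pi'$ such that $(p^{{\rm bu},*},\pi')$ is a robust $(\epsilon_2+\epsilon,\epsilon_3+2\epsilon)$-Stackelberg equilibrium. At every $\pbu$, it changes the broker's price, the quality and both leaders' profits by less than $\epsilon$. In particular, robust equilibria exist for all positive tolerances.
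\end{theorem}

\begin{proof}
By Theorem~\ref{thm:broker}, $\mathcal V$ is the broker's value in the reduced game. This gives the first claim. For the converse, use Theorem~\ref{thm:main}(iii) to choose, for each $\pbu$, a price $\pi'(\pbu)\in\Ubr\cap\cU$ with the stated closeness. The three conditions of Definition~\ref{def:robust} follow.

By \eqref{eq:diff}, $\cS$ is bounded on $\Ubr$, so both profits are bounded. Choosing approximate maximizers, first for the broker and then for the buyer, gives equilibria of the reduced game for all positive tolerances.
\end{proof}

\section{An Example}\label{sec:example}

We show that $\mathcal V$ differs in general from both the deterministic guarantee and the optimistic value. Take $T=\gamma=1$, $\alpha=b=\sigma=\sigma_0=q_0=\kappa=0$, $\nu\pbu\equiv1$, and
\[
g(x,\mu)=a+\tanh\Big(32\int x'\mu(dx')\Big),\qquad a=\pm\tfrac18 .
\]
Let $\Ubr$ be the open ball of radius $R\le1/16$ centered at zero. Then $J^S=\E\int_0^1Q_t\,dt+O(R)$, uniformly over admissible prices and their equilibria.

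For deterministic $p$, every fixed point of the increasing map
\[
m\longmapsto\int_0^1\min\{s,\cdot\}\,\big(p_s+a+\tanh(32m_s)\big)\,ds
\]
is an equilibrium. Since $\tanh(8s)\ge1-2e^{-16s}$, the image of $m_t=t/4$ is at least $\frac78(t-t^2/2)-t/8-t/16\ge t/4$. Monotone iteration gives an equilibrium above $t/4$ and, symmetrically, one below $-t/4$. Thus deterministic prices guarantee at most $-\frac18+O(R)$, while the optimistic value is at least $\frac18$.

Let $\cS_0$ be the selection for $a=0$, so that $\cS(p)=\cS_0(p+a)$. For $a=0$, the game is invariant under $(p,Q)\mapsto(-p,-Q)$. Take $p_k\to0$ as in Theorem~\ref{thm:main}(iii). Then $\cS_0(-p_k)\to-\cS_0(0)$, and part (ii) gives $\cS_0(0-)\le-\cS_0(0)\le\cS_0(0)$. Consequently $\cS_0(-\frac18)\le0\le\cS_0(\frac18)$.

If $a=\frac18$, Theorem~\ref{thm:broker} gives $\mathcal V\ge0$. For small $R$, random prices therefore guarantee strictly more than deterministic ones, although the market itself has no noise. If $a=-\frac18$, Theorems~\ref{thm:broker} and \ref{thm:main}(ii) give $\limsup_{R\downarrow0}\mathcal V\le0$. For small $R$, no admissible randomization comes close to guaranteeing the optimistic value.

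\appendix
\section{Proofs of Auxiliary Results}\label{sec:app}

The proof below borrows the translation of the shock from \cite{FP00}, and the propagation of a Lipschitz bound over short intervals from \cite{De02}.

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Put $\Lambda=4T+2MT/(\varepsilon\sqrt h)$. Choose $h\in(0,T]$ and $\delta\in(0,1)$ so small that
\begin{equation}\label{eq:small}
2Lh(T+2\Lambda)\le\tfrac14,\qquad 16L\sigma_0\sqrt\delta\le\varepsilon,\qquad 2T\delta\le\varepsilon .
\end{equation}
Let $\cI=[0,T]\cap\bigcup_{n\ge0}[nh,(n+\delta)h]$ and $\zeta=\varepsilon\delta^{-1/2}\int_0^\cdot1_{\cI}\,dW^0$. Each subinterval of $[0,T]$ of length $h$ meets $\cI$ in a set of length $\delta h$. The stated bounds on $\cI$ and $\zeta$ follow.

Fix $q\in\mathbb L'$. A \emph{$(t,\xi,\theta)$-solution} is a solution of \eqref{eq:fbsde} with data $(t,\xi,q+\zeta+\theta)$. For such a solution, write $V^0=P+R$, where
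\[
P_s=\E_s\int_s^T\Psi^0_{s,u}(q_u+\zeta_u+\theta)\,du,\qquad R_s=\E_s\int_s^T\Psi^0_{s,u}\,\sg(Q_u)\,du,\qquad |R|\le MT .
\]
Let $\mathsf m_t(d)$ be the supremum of $\|R'_t-R_t\|_\infty$ over all pairs of a $(t,\xi',\theta')$-solution and a $(t,\xi,\theta)$-solution with $2L\|\xi'-\xi\|_\infty+|\theta'-\theta|\le d$. We shall prove that
\begin{equation}\label{eq:modulus}
\mathsf m_t(d)\le\Lambda d\qquad\text{for all }t\in[0,T],\ d\ge0 .
\end{equation}

\emph{Step 1: a higher price compensates for a different state.} Let $Q'$ be a $(t,\xi',\theta')$-solution, and suppose that $\theta'+2L\|\xi'-\xi\|_\infty\le\theta$. The process $Q''=Q'-\Phi^0_{t,\cdot}(\xi'-\xi)$ starts from $\xi$ and has the same $V^0$ as $Q'$. It solves \eqref{eq:fbsde} with forcing $q+\zeta+\theta'+\sg(Q')-\sg(Q'')\le q+\zeta+\theta$. By Lemma~\ref{lem:extremal}(i), its value $V^0_t$ is at most that of the greatest $(t,\xi,\theta)$-solution. Therefore
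\begin{equation}\label{eq:dom}
R'_t\le\overline R_t+T(\theta-\theta').
\end{equation}

\emph{Step 2: halving the scale.} Fix $t$ and $d>0$, and put $t_1=\min\{t+h,T\}$. Suppose that
\begin{equation}\label{eq:hyp}
\mathsf m_{t_1}(0)=0,\qquad \mathsf m_s(d')\le\Lambda d'\quad\text{for all }s\in[t,t_1],\ d'\ge2d .
\end{equation}
We show that $\mathsf m_t(d)\le\Lambda d$. Take a pair $Q',Q$ as in the definition of $\mathsf m_t(d)$, and let $Q^+$ be the greatest $(t,\xi,\theta+d)$-solution. By \eqref{eq:dom}, $R'_t\le R^+_t+2Td$.

If $t+h\le T$, put $\varphi=2d(\varepsilon h\sqrt\delta)^{-1}1_{\cI\cap[t,t_1]}$. Otherwise put $\varphi=0$. Let $\Theta$ be the shift $W^0\mapsto W^0-\int_0^\cdot\varphi$, and mark composition of $Q^+,P^+,R^+$ with $\Theta$ by a tilde. The shift preserves null sets, commutes with $\Pi$, and fixes $q$ and $\xi$. When $\varphi\ne0$, it lowers $\zeta_s$ by an amount that grows from $0$ at $t$ to $2d$ at $t_1$. Moreover,
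\[
\int\varphi\le2d\sqrt\delta/\varepsilon,\qquad \|\varphi\|_{L^2}\le2d/(\varepsilon\sqrt h).
\]
We have $|\tilde P_s-P_s|\le Td$ on $[t,t_1]$. Since $\tilde R$ and $R$ are bounded, \eqref{eq:rep} shows that $z=2L\sup_{s\in[t,t_1]}\|\tilde Q_s-Q_s\|_\infty$ is finite.

For $s\in[t,t_1]$, let $\Theta^s$ be the shift defined by $\varphi1_{[t,s]}$. It leaves the increments after $s$ unchanged, so it commutes with $\E_u$ for $u\ge s$. It agrees with $\Theta$ on $\mathcal F_s$-measurable variables. Hence $Q^+\circ\Theta^s$ is an $(s,\tilde Q_s,\theta_s)$-solution with $|\theta_s-\theta|\le d$, and its $R$-component at time $s$ is $\tilde R_s$. By \eqref{eq:hyp}, $\|\tilde R_s-R_s\|_\infty\le\Lambda(2d+z)$. Now \eqref{eq:rep} and \eqref{eq:small} give
\[
z\le2Lh\big(Td+\Lambda(2d+z)\big)+4L\sigma_0\sqrt\delta\,d/\varepsilon\le\frac d2+\frac z8,
\]
so $z\le d$.

If $\varphi\ne0$, then $\theta_{t_1}=\theta-d$. We can thus apply \eqref{eq:dom} at time $t_1$ with the data $(Q_{t_1},\theta)$. Since $\mathsf m_{t_1}(0)=0$, it gives $\tilde R_{t_1}\le R_{t_1}+Td$. If $\varphi=0$, then $t_1=T$ and this inequality is trivial. Define
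\[
X=\Psi^0_{t,t_1}R_{t_1}+\int_t^{t_1}\Psi^0_{t,u}\,\sg(Q_u)\,du,
\]
and define $X^+$ from $Q^+$ in the same way. Then $R_t=\E_tX$, $R_t^+=\E_tX^+$, $|X^+|\le MT$, and $X^+\circ\Theta\le X+Td+hd$. The Cameron--Martin theorem and Pinsker's inequality give
\[
\big|\E_t(X^+\circ\Theta)-\E_tX^+\big|\le MT\,\|\varphi\|_{L^2}.
\]
Adding the estimates, we find $R'_t-R_t\le\big(3T+h+2MT/(\varepsilon\sqrt h)\big)d\le\Lambda d$. Exchanging the two solutions proves the claim.

\emph{Step 3: induction.} Suppose that \eqref{eq:modulus} holds for $t\ge t_0$, as it does when $t_0=T$. Consider all times $t\ge\max\{t_0-h,0\}$ together. For them, \eqref{eq:modulus} is trivial when $d\ge2MT/\Lambda$. If it holds for all $d\ge d_0$, then Step 2 extends it to all $d\ge d_0/2$. So it holds for all $d>0$, and for $d=0$ by monotonicity of $\mathsf m_t$. Finitely many such time steps prove \eqref{eq:modulus}.

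Finally, let $Q$ and $Q'$ be equilibria for $q+\zeta+\theta$ and $q+\zeta+\theta'$. Their difference is bounded by \eqref{eq:diff}. By \eqref{eq:rep} and \eqref{eq:modulus},
\[
\|Q'_t-Q_t\|_\infty\le\int_0^t\big((T+\Lambda)|\theta'-\theta|+2L\Lambda\|Q'_s-Q_s\|_\infty\big)ds .
\]
Gronwall's lemma gives uniqueness, as well as \eqref{eq:lipeps} for constant $e$. The general case follows because $Q[q+e]$ lies between $Q[q-\|e\|_\infty]$ and $Q[q+\|e\|_\infty]$.
\end{proof}

\end{document}
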